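\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{asm}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\e}{\varepsilon}
\newcommand{\Sb}{\overline S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title[First order approximation of harvesting and seeding]{Singular harvesting and bounded seeding of interacting populations: a first order Markov chain approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

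\begin{abstract}
How accurately can one compute the best way to exploit an ecosystem in a random environment? We consider interacting species that may be harvested at unbounded rates, for constant prices, and seeded at bounded rates. Hening and Tran proved that a Markov chain approximation of this problem converges, without a rate. We construct a chain on a geometric mesh of ratio $e^h$ and prove that its value is within $O(h)$ of the true value, locally uniformly on the closed orthant. The order is exact for this chain.

We assume Kolmogorov dynamics with $C^2$ data of polynomial growth, self-limitation of Lotka--Volterra strength, and multiplicative noise with a constant nondegenerate covariance matrix. The number of species, the noise correlations and the discount rate are arbitrary. The bound is uniform over bounded sets of maximal seeding rates, and so includes species that cannot be seeded. In the same setting we show that the value function is continuous, has a locally Lipschitz gradient in the open orthant and solves the Hamilton--Jacobi--Bellman equation. We also turn the computed values into an explicit feedback strategy that loses $O(h^\gamma)$, for any given $\gamma<1/4$.
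\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Removing individuals of one species changes the conditions under which all the other species of an ecosystem grow. Environmental noise can meanwhile push a population so low that it pays to restock it. A manager therefore has to weigh present income against seeding costs and against the future of the whole community. With one species this problem can often be solved explicitly \cite{AS98}. With several, explicit solutions are rare \cite{LO01} and decisions rest on numerical approximations. It then matters how large the numerical error is.

The usual tool is the Markov chain approximation method \cite{KD92}, developed for singular controls in \cite{KM91,BR07}. It was applied to unbounded harvesting and seeding in \cite{HTPY19}. Hening and Tran \cite{HT20} treated the more realistic case of bounded seeding rates. Their main result, \cite[Theorem 2.5]{HT20}, states that with bounded seeding and unbounded harvesting the values of a chain on a uniform mesh converge to the value function. Later papers added regime switching, seasonality and control costs for a single species \cite{HTU,TLY}. These convergence proofs use compactness and give no error bound. The continuity of the value function and the validity of the Hamilton--Jacobi--Bellman (HJB) equation were left open in \cite[Remark 2.4]{HT20}.

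Error bounds are known for other Bellman equations. General monotone schemes are treated in \cite{BJ07}. For finite differences, the order in the space step is $1/2$ for Lipschitz coefficients \cite{K05,GS09}, at least $2/3$ for smooth uniformly elliptic equations \cite{K14}, and $1$ for weakly nondegenerate equations with constant coefficients \cite{DK05}. These results do not cover our problem. Harvesting is a singular control, the state is confined to an orthant, and the noise vanishes on its faces. Logarithmic coordinates remove the degeneracy, but they turn a bounded seeding rate into an exponentially unbounded drift. We know of no published error bound for the multispecies problem.

Our results concern Kolmogorov systems with $C^2$ data, self-limitation, constant prices and a constant nondegenerate noise covariance (Assumption \ref{a:1}). They are the following.
\begin{enumerate}
\item A chain on a geometric mesh approximates the value function with error $O(h)$. This holds for any number of species and any discount rate, and uniformly as seeding rates tend to zero. The order cannot be improved for this chain.
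\item The value function is continuous up to the boundary, is $C^{1,1}$ in the interior, and solves the HJB equation.
\item An explicit feedback rule built from the computed values is optimal for the diffusion up to $O(h^\gamma)$, where $\gamma<1/4$ is arbitrary, if all species are initially present.
\end{enumerate}
Our hypotheses ask for more structure than those of \cite{HT20}, although every population model in the numerical section of that paper satisfies them. In one respect they ask for less. For multiplicative noise with constant covariance, the diagonal dominance assumed in \cite[Theorem 2.5]{HT20} excludes all correlations between species, whereas we allow them. We make no claim about bounded harvesting rates, or about the rate of convergence on a uniform mesh.

Several ideas in the proofs are borrowed. Penalizing a gradient constraint goes back to Evans \cite{E79}; see \cite{CQ26} for recent and finer regularity results when the value function is concave, which we do not assume. Discrete Bernstein estimates, and the mollification of supersolutions with the two problems in symmetric roles, are due to Krylov \cite{K97,K07}. Trading a change of covariance for a small displacement of the state is the mechanism of continuous dependence estimates such as \cite{JK02}. The new work concerns seeding near extinction. We bound second differences uniformly in spite of the unbounded drift, and we remove the unbounded error created by mollification through a displacement proportional to the seeding rate.

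Section \ref{s:model} contains the model and the results, and Section \ref{s:ex} gives examples. The proofs are in the appendices.

\section{Model and Results}\label{s:model}

Let $w$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. Put $S=(0,\infty)^d$ and $\Sb=[0,\infty)^d$. The abundances of the $d$ species follow
\begin{equation}\label{e:X}
dX_i=\big[X_i\beta_i(X)+C_i\big]dt+X_i(\sigma\,dw)_i-dY_i,\qquad X(0-)=x\in\Sb .
\end{equation}
Here $\beta_i$ is the per-capita growth rate, $C_i$ the seeding rate and $Y_i$ the cumulative harvest of species $i$.

\para{Notation.} The unit vectors are $e_1,\dots,e_d$, a prime denotes transposition, and inequalities between vectors are componentwise. We set $A=\sigma\sigma'$, $\tilde\beta_i=\beta_i-A_{ii}/2$ and
\[
\LL\phi=\frac12\sum_{i,j}A_{ij}x_ix_j\phi_{x_ix_j}+\sum_ix_i\beta_i(x)\phi_{x_i}.
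\]

\para{Control strategy.} Fix $\Lambda<\infty$, maximal seeding rates $\lambda\in[0,\Lambda]^d$ and a discount rate $\delta>0$. A pair $(Y,C)$ is admissible if $Y$ is adapted, right continuous and nondecreasing with $Y(0-)=0$, if $C$ is progressively measurable with $0\le C\le\lambda$, and if \eqref{e:X} has a solution that stays in $\Sb$. With prices $f$ and seeding costs $g$, the performance and value functions are
\[
J(x,Y,C)=\E_x\Big[\int_{[0,\infty)} e^{-\delta t}f\cdot dY-\int_0^\infty e^{-\delta t}g(X)\cdot C\,dt\Big],\qquad V(x)=\sup_{(Y,C)}J(x,Y,C).
\]
The extra requirement $J\ge0$ of \cite{HT20} does not change $V$, since one can harvest everything at once.

\begin{asm}\label{a:1} The following conditions hold throughout.
\begin{itemize}
\item[(a)] The functions $\beta$ and $g$ are $C^2$ on $\Sb$. They and their first two derivatives grow at most polynomially. The vector $f$ is constant and $0<f_i\le g_i(x)$.
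\item[(b)] There are $K>0$ and $\pi\in S$ such that, for all $x\in\Sb$,
\[
|\beta(x)|\le K(1+|x|),\qquad \sum_i\pi_ix_i\beta_i(x)\le K-|x|^2/K .
\]
\item[(c)] The matrix $\sigma$ is constant and invertible.
\end{itemize}
\end{asm}

Set $\kappa=g-f\ge0$ and $r^c(x)=\sum_if_ix_i(\beta_i(x)-\delta)-\kappa(x)\cdot c$. An integration by parts, justified in Appendix \ref{s:id}, gives
\begin{equation}\label{e:J}
J(x,Y,C)=f\cdot x+\E_x\int_0^\infty e^{-\delta t}r^{C(t)}(X(t))\,dt .
\end{equation}

\subsection{The value function}

The first theorem answers the questions of \cite[Remark 2.4]{HT20} for our class of systems.

\begin{thm}\label{t:reg}
Suppose Assumption \ref{a:1} holds. Then $V\in C(\Sb)\cap C^{1,1}_{\rm loc}(S)$. There are $\alpha\in(0,1/2]$ and $N,m>0$, independent of $\lambda\in[0,\Lambda]^d$, such that almost everywhere in $S$
\[
f_i\le V_{x_i}\le N(1+|x|)^m(x_i+\lambda_i)^{\alpha-1},\qquad |x_ix_jV_{x_ix_j}|\le N(1+|x|)^m .
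\]
Moreover, almost everywhere and in the viscosity sense on $S$,
\begin{equation}\label{e:hjb}
\max\Big\{(\LL-\delta)V+\sum_i\lambda_i(V_{x_i}-g_i)^+,\ \max_i(f_i-V_{x_i})\Big\}=0 .
\end{equation}
\end{thm}

\subsection{The approximating chain}

Choose a finite set $\Xi=-\Xi\subset\Z^d\setminus\{0\}$, containing all $e_i$ and all $e_i+e_j$ with $i\ne j$, and weights $a_\xi=a_{-\xi}>0$ such that
\[
A=\sum_{\xi\in\Xi}a_\xi\,\xi\xi' .
\]
Such a choice exists (compare \cite{MW53}). Indeed, the convex cone generated by the matrices $\xi\xi'$, $\xi\in\Z^d$, is dense in the positive semidefinite cone, so it contains every positive definite matrix. One applies this to what is left of $A$ after giving the prescribed vectors small weights. Define also
\[
b_{\pm e_i}=\tfrac12\Big(\sqrt{1+\tilde\beta_i^2}\pm\tilde\beta_i\Big),\qquad b_\xi=0\quad\text{for all other }\xi .
\]

For $h>0$ let $S_h=(e^{h\Z})^d$ and $x^\xi=(x_1e^{h\xi_1},\dots,x_de^{h\xi_d})$. Take $\e<U$ in $e^{h\Z}$. The state space of the chain is $G_h=S_h\cap[\e,U]^d$. We write $\Pi$ for the coordinatewise projection onto $[\e,U]^d$. For $x\in\Sb$, the point $[x]\in G_h$ is obtained by rounding each coordinate of $\Pi x$ down. For $c\in[0,\lambda]$ put
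\[
q_\xi(x,c)=\frac{a_\xi}{h^2}+\frac{b_\xi(x)}h+\sum_i\frac{c_i}{hx_i}1_{\{\xi=e_i\}},\qquad Q=\sum_{\xi\in\Xi}q_\xi .
\]
At each step the controller takes one of two kinds of action.
\begin{itemize}
\item \emph{Seeding at rate $c\in[0,\lambda]$.} The chain moves to $\Pi x^\xi$ with probability $q_\xi/Q$. The reward is $r^c(x)/(Q+\delta)$, and later rewards are discounted by $Q/(Q+\delta)$.
\item \emph{Harvesting of a species $i$ with $x_i>\e$.} The chain moves to $x^{-e_i}$, with no reward and no discounting. The income from harvesting is already accounted for in \eqref{e:J}.
\end{itemize}
Only boundedly many harvesting steps can occur in a row, so this is a standard discounted problem with finitely many states. With $\G_\Pi^cz(x)=\sum_\xi q_\xi(x,c)[z(\Pi x^\xi)-z(x)]$, its optimal value $v^h$ satisfies
\begin{equation}\label{e:dp}
\max\Big\{\max_{c\in[0,\lambda]}\big[(\G_\Pi^c-\delta)v^h+r^c\big](x),\ \max_{i:\,x_i>\e}\big[v^h(x^{-e_i})-v^h(x)\big]\Big\}=0,\quad x\in G_h .
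\end{equation}
Our approximation of $V$ is $V^h(x)=f\cdot x+v^h(x)$. The next theorem is the main result.

\begin{thm}\label{t:main}
Suppose Assumption \ref{a:1} holds, and let $\alpha$ be the exponent constructed for Theorem \ref{t:reg}. There are $N,m,h_0>0$, independent of $\lambda\in[0,\Lambda]^d$, such that if
\begin{equation}\label{e:box}
h\le h_0,\qquad \e\le h^{2/\alpha},\qquad U\ge1/h,
\end{equation}
then
\[
\big|V^h([x])-V(x)\big|\le N(1+|x|)^m\,h\qquad\text{for all }x\in\Sb .
\]
\end{thm}

\begin{rem}
The comparison is with the problem on the whole orthant, so the bound includes the truncation error. Condition \eqref{e:box} can be met with $O(h^{-1}\log(1/h))$ points per species. If $\alpha$ is not known, any $\e\le\exp(-\log^2h)$ works for small $h$.
\end{rem}

\subsection{Near-optimal strategies}

Fix $\gamma\in(0,1/4)$, and put $\nu=h^\gamma$ and $n=\lceil h^{-1/2}\rceil$. For $x\in S$ with $x_i>\nu$, and small $h$, we estimate $V_{x_i}-f_i$ by
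\[
\hat p_i(x)=\frac{v^h([x])-v^h([x]^{-ne_i})}{nh\,x_i}.
\]
Consider the feedback strategy $C^h=c(X)$, $dY^h_i=\eta_i(X)X_i\,dt$, where
\begin{equation}\label{e:fb}
c_i(x)=\lambda_i1_{\{x_i\le\nu\text{ or }\hat p_i(x)>\kappa_i(x)\}},\qquad
\eta_i(x)=h^{-1}1_{\{x_i>2\nu\text{ and }\hat p_i(x)<\nu\}} .
\end{equation}

\begin{thm}\label{t:pol}
Suppose Assumption \ref{a:1} and \eqref{e:box} hold. With $N,m,h_0$ now depending also on $\gamma$, the strategy \eqref{e:fb} is admissible for every $x\in S$, and
\[
J(x,Y^h,C^h)\ge V(x)-N(1+|x|)^mh^\gamma .
\]
\end{thm}

\textit{\textbf{Biological interpretation}: A species is seeded when it is very rare, or when its computed marginal value exceeds the seeding cost. It is harvested with great effort when that value has dropped to about the market price, unless it is very rare. Protecting rare species in this way costs a vanishing share of the revenue as the mesh is refined.}

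\section{Examples}\label{s:ex}

\subsection{Single species system}

The logistic growth rate $\beta(x)=\beta(0)-Bx$ with $B>0$ satisfies Assumption \ref{a:1}. It already shows that Theorem \ref{t:main} gives the true order of our chain.

\begin{prop}\label{p:sharp}
Suppose Assumption \ref{a:1} and \eqref{e:box} hold, with $d=1$, $\lambda=0$ and $\beta(0)>\delta$. There are a compact interval $I\subset S$ and $\mu>0$ such that $\max_{I\cap G_h}|V^h-V|\ge\mu h$ for all small $h$.
\end{prop}

\subsection{Ecosystems with several species}

\begin{exm}{\rm
For a Lotka--Volterra system $\beta(x)=\beta(0)-Bx$, Assumption \ref{a:1}(b) holds if $x'\diag(\pi)Bx>0$ on $\Sb\setminus\{0\}$. Suppose $B_{ii}>0$ for all $i$. If the species compete, any $\pi$ works. For a prey and its predator, with $B_{12}>0>B_{21}$, one can take $\pi=(-B_{21},B_{12})$. Predation of Holling type 2 between two self-limited species is covered too, because the per-capita gain of the predator is bounded.}
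\end{exm}

\begin{exm}{\rm
Species exposed to the same weather have $A_{ij}\ne0$. The diagonal dominance condition \cite[Assumption B.1]{HT20} reads $A_{ii}x_i\ge\sum_{j\ne i}|A_{ij}|x_j$ on $S$, and it then fails when species $i$ is rare. Theorems \ref{t:reg}, \ref{t:main} and \ref{t:pol} apply to every positive definite $A$.}
\end{exm}

\appendix

\section{Properties of the discrete value functions}

Let $\rho(x)=1+\pi\cdot x$. The letter $P$ stands for a function $N\rho^m$. The constants $N$ and $m$ may change from one occurrence to the next. They depend only on the data in Assumption \ref{a:1}, on $\delta$ and $\Lambda$, and on the weights $a_\xi$. In particular they never depend on $h,\lambda,\e,U$, or on the parameters $M,k,s$ below. Each estimate is asserted for mesh sizes below a threshold with the same dependence. When a statement contains a free exponent, its constants and its threshold may depend on that exponent. Only finitely many exponents are used in the end.

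We write $\partial_i=x_i\,\partial/\partial x_i$ for the derivative in $y_i=\log x_i$, so that $\LL=\frac12\tr(A\partial^2)+\tilde\beta\cdot\partial$. Put
\[
D_\xi z(x)=\frac{z(x^\xi)-z(x)}h,\qquad \Delta_\xi=\frac{D_\xi+D_{-\xi}}h,\qquad |Dz|^2=\sum_{\xi\in\Xi}(D_\xi z)^2 .
\]
In this appendix we work on the infinite lattice $S_h$ and bound the harvesting effort by $M\ge1$. For $c\in[0,\lambda]$ and $\eta\in[0,M]^d$ let
\[
\G^{c,\eta}=\frac12\sum_\xi a_\xi\Delta_\xi+\sum_\xi b_\xi D_\xi+\sum_i\Big(\frac{c_i}{x_i}D_{e_i}+\eta_iD_{-e_i}\Big).
\]
This is a Markov generator in which each jump $x\to x^\xi$, $\xi\in\Xi$, has rate at least $a_\xi/h^2$.

\subsection{Maximum principles}

\begin{lem}\label{l:mp}
{\rm(a)} There is $\mu_0>0$ such that, for each $m\ge1$ and all $c,\eta$,
\begin{equation}\label{e:lyap}
\G^{c,\eta}\rho^m\le(N_m-\mu_0m\rho)\rho^m .
\end{equation}
The same holds for $\LL+c\cdot\nabla$. Hence for each $P$ there is a function $\Psi=N(\rho^m+L)$, called a Lyapunov function for $P$, such that
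\[
(\G^{c,\eta}-\delta)\Psi\le-P,\qquad(\LL+c\cdot\nabla-\delta)\Psi\le-P,\qquad\Psi_{x_i}\ge P .
\]

{\rm(b)} Let $z:S_h\to\R$ satisfy $\sup z/\rho^n<\infty$. Suppose that at each $x$ with $z(x)>0$ some $(c,\eta)$ gives $(\G^{c,\eta}-\delta)z(x)\ge0$. Then $z\le0$.
\end{lem}

\begin{proof}
(a) We have $|\partial\rho^m|+|\partial^2\rho^m|\le N_m\rho^m$, $b_\xi\le N\rho$ and $0\le D_{e_i}\rho^m\le N_mx_i\rho^{m-1}$. The harvesting terms are nonpositive. By Taylor's formula,
\[
\G^{c,\eta}\rho^m\le m\rho^{m-1}\sum_i\pi_ix_i\beta_i+N_m(1+h\rho)\rho^m .
\]
By Assumption \ref{a:1}(b) the sum is at most $N-2\mu_0\rho^2$. This gives \eqref{e:lyap} for small $h$, and the same computation applies to $\LL+c\cdot\nabla$. To obtain $\Psi$, take $m$, then $L$ and $N$, large.

(b) The function $\ell=\sum_i\log(1+1/x_i)$ is decreasing, and $\partial\ell$ and $\partial^2\ell$ are bounded. Thus $\G^{c,\eta}\ell\le NM\rho$. For a suitable Lyapunov function $\Psi$ of degree above $n$, the function $\Phi=\ell+M\Psi$ satisfies $(\G^{c,\eta}-\delta)\Phi\le0$ for all controls. For $\tau>0$ the function $z-\tau\Phi$ is positive on at most finitely many points. At a positive maximum we would have $(\G^{c,\eta}-\delta)(z-\tau\Phi)<0$ for all controls, contrary to the hypothesis. Let $\tau\to0$.
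\end{proof}

Consider the equation $\max_{c,\eta}[(\G^{c,\eta}-\delta)u+r^c]=0$ on $S_h$. With $p_i=x_i^{-1}D_{e_i}u$, it reads
\begin{equation}\label{e:pen}
(\G^{0,0}-\delta)u+r^0+\sum_i\big[\lambda_i(p_i-\kappa_i)^++M(D_{-e_i}u)^+\big]=0 .
\end{equation}
Since $|r^c|\le P$, there is a Lyapunov function $\Psi$ such that $\Psi$ is a supersolution and $-\Psi$ a subsolution. The left side at $x$ is a continuous function of finitely many values of $u$. It is strictly decreasing in $u(x)$ and nondecreasing in the other values. Therefore the supremum of the subsolutions between $-\Psi$ and $\Psi$ is a solution $u=u^h_M$, and $|u|\le P$. Lemma \ref{l:mp}(b) gives the comparison principle for \eqref{e:pen}.

For the rest of this appendix, $\G$ denotes $\G^{c,\eta}$ with the maximizing controls
\[
c_i(x)=\lambda_i1_{\{p_i>\kappa_i\}},\qquad\eta_i(x)=M1_{\{D_{-e_i}u>0\}}.
\]
A function $F\ge0$, which may depend on $h,M,\lambda$, is called \emph{tame} if for every $n$ there is $\Phi$ with
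\[
0\le\Phi\le P,\qquad \G\Phi\le P-\rho^nF .
\]
If $F_1$ and $F_2$ are tame, so is every nonnegative function bounded by $P(1+F_1+F_2)$.

\begin{lem}\label{l:tame}
{\rm(a)} If $\sup z/\rho^n<\infty$ and $(\G-\delta)z\ge-F$ with $F$ tame, then $z\le P$.

{\rm(b)} If $|z|\le P$ and $\G z\le P(1+|Dz|)$, then $|Dz|^2$ is tame.
\end{lem}

\begin{proof}
(a) Take $0\le\Phi\le P$ with $\G\Phi\le P-F$, and a Lyapunov function $\Psi$ for this $P$. Apply Lemma \ref{l:mp}(b) to $z-\Phi-\Psi$.

(b) Suppose $|z|\le N\rho^m$. Put $Z=z+2N\rho^m$, $\Theta=\rho^{3(n+2m)}$ and $\Phi=(Z\Theta)^{1/3}$. As a function of $(Z,\Theta)$, $\Phi$ has Hessian at most $-\frac19\Phi\diag(Z^{-2},\Theta^{-2})$. The values of $Z$ at neighboring points have bounded ratios, and so do those of $\Theta$. Apply Taylor's formula to each jump, and use the lower bound on the rates. For constants $\mu,\mu'>0$ we get
\[
\G\Phi\le\frac\Phi3\Big(\frac{\G Z}Z+\frac{\G\Theta}\Theta\Big)-\mu\frac\Phi{Z^2}|DZ|^2\le P(1+|DZ|)-2\mu'\rho^n|DZ|^2\le P-\mu'\rho^n|DZ|^2 .
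\]
Since $|Dz|^2\le2|DZ|^2+P$, a multiple of $\Phi$ has the required property.
\end{proof}

\subsection{First and second differences}

\begin{prop}\label{p:est}
There are $\alpha\in(0,1/2]$ and $M_0$, independent of $h$ and $\lambda$, such that for $M\ge M_0$ the function $u=u^h_M$ satisfies
\begin{equation}\label{e:est}
|u|+|Du|+|D_{e_i}D_{e_j}u|\le P,\qquad -P/M\le p_i\le P(x_i+\lambda_i)^{\alpha-1}
\end{equation}
for all $i,j$. In particular $\lambda_i|p_i|\le P$.
\end{prop}

\begin{proof}
Let $(c,\eta)$ be the maximizing control at $x$. Let $\xi\in\Xi$ and $\tilde c\in[0,\lambda]$. Use the control $(\tilde c,\eta)$ at $x^\xi$, subtract the equation at $x$, and divide by $h$. This gives
\begin{equation}\label{e:diff}
\begin{split}
(\G-\delta)D_\xi u(x)\le{}&\frac{r^c(x)-r^{\tilde c}(x^\xi)}h-\sum_{\zeta\in\Xi} D_\xi b_\zeta(x)\,D_\zeta u(x^\xi)\\
&+\sum_i\frac{c_ie^{h\xi_i}-\tilde c_i}h\,p_i(x^\xi).
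\end{split}
\end{equation}

\emph{Step 1: $|Du|\le P$.} Since $\G u=\delta u-r^c\le P$, the function $|Du|^2$ is tame. Let $\xi=\pm e_j$, $v=-D_\xi u$ and $z=v^+$, and suppose $v(x)>0$. Then $\tilde c_i=c_ie^{h\xi_i}$ is an allowed control. This is clear if $\xi=-e_j$. If $\xi=e_j$, then $p_j(x)<0$ and so $c_j=0$. With this choice the last sum in \eqref{e:diff} vanishes. As $D_\zeta u(x^\xi)=D_\zeta u(x)-hD_\zeta v(x)$, we obtain at $x$
\[
\Big(\G+h\sum_\zeta (D_\xi b_\zeta)D_\zeta\Big)v\ge\delta v-P(1+|Du|).
\]
The operator on the left is $\G$ with $b_\zeta(x^\xi)$ in place of $b_\zeta(x)$. Its rates are nonnegative, so the inequality persists with $z$ in place of $v$. Hence $\G z\ge\delta z-P(1+|Du|+|Dz|)$ at $x$. Now $\G z^2\ge2z\G z+(\min_\xi a_\xi)|Dz|^2$ and $z\le|Du|$, so Young's inequality gives
\[
(\G-\delta)z^2\ge-P(1+|Du|^2).
\]
This is trivially true where $z=0$. Since $z\le P/h$, Lemma \ref{l:tame}(a) applies and yields $D_{\pm e_j}u\ge-P$. The claim follows from $D_{e_j}u(x)=-D_{-e_j}u(x^{e_j})$.

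\emph{Step 2: two inequalities for barriers.} Fix $i$ and put $H=\lambda_i(p_i-\kappa_i)^+$ and $H^*=M(D_{-e_i}u)^+$. Let $\xi=\pm e_i$. Let $\G'$ be the generator with $c_i=\eta_i=0$ whose other controls are those that are optimal at $x^\xi$. Subtract the resulting inequality at $x$ from \eqref{e:pen} at $x^\xi$. Since $|D_\xi r^c|+|D_\xi b_\zeta|\le Px_i$, Step 1 gives
\begin{equation}\label{e:bar}
(\G'-\delta)D_\xi u+D_\xi H+D_\xi H^*\ge-Px_i .
\end{equation}
For $\alpha\in(0,1]$, $m\ge1$ and $L\ge0$ define
\[
\psi=x_i(x_i+\alpha\lambda_i)^{\alpha-1},\qquad\vartheta=\frac{\alpha\lambda_i}{x_i+\alpha\lambda_i},\qquad\Theta=\rho^m+L .
\]
We have $\partial_i\log\psi=\alpha+(1-\alpha)\vartheta$ and $\partial_i\vartheta=-\vartheta(1-\vartheta)$. Thus $|\partial_i\psi|+|\partial_i^2\psi|\le3(\alpha+\vartheta)\psi$. The controls in $\G'$ do not move $x_i$, so
\[
\G'(\Theta\psi)=\psi\G'\Theta+\Theta\G^{0,0}\psi+\sum_\zeta(a_\zeta+hb_\zeta)D_\zeta\Theta\,D_\zeta\psi .
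\]
The last sum is at most $N_m(1+h\rho)\rho^m\psi$. By \eqref{e:lyap},
\begin{equation}\label{e:prod}
\G'(\Theta\psi)\le\psi\big[(N_m-\tfrac12\mu_0m\rho)\rho^m+N_*(\alpha+\vartheta)\rho\Theta\big].
\end{equation}
Here $N_m$ is independent of $L$ and $\alpha$, and $N_*$ is independent of $m$, $L$ and $\alpha$. In Steps 3 and 4 we take $m$ so large that $\frac12\mu_0m\ge2N_*+3$.

\emph{Step 3: the upper bound on $p_i$.} Take $\xi=e_i$ and $\alpha\le1/2$. Put $\bar p=N_1\Theta\psi/x_i$ and $z=D_{e_i}u-N_1\Theta\psi=x_i(p_i-\bar p)$. We have $x_i\le N\rho\psi$ uniformly in $\alpha$, so $\bar p\ge\kappa_i$ for large $m$ and $N_1$. Suppose $z(x)>0$. Then $H^*(x^{e_i})=0$, so $D_{e_i}H^*\le0$. Also
\[
H(x)=\lambda_i(\bar p-\kappa_i)(x)+\frac{\lambda_i}{x_i}z(x),\qquad H(x^{e_i})\le\lambda_i(\bar p-\kappa_i)(x^{e_i})+\frac{\lambda_i}{x_i}z^+(x^{e_i}).
\]
Since $|D_{e_i}\kappa_i|\le Px_i$, \eqref{e:bar} gives at $x$
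\begin{equation}\label{e:up}
\Big(\G'+\frac{\lambda_i}{x_i}D_{e_i}-\delta\Big)z^+\ge-N_1\Big[(\G'-\delta)(\Theta\psi)+\lambda_iD_{e_i}\frac{\Theta\psi}{x_i}\Big]-Px_i ,
\end{equation}
where $P$ does not depend on $m,L,\alpha,N_1$. We have $\lambda_i\partial_i(\psi/x_i)=-(1-\alpha)\vartheta\psi/\alpha$. Hence, for small $h$,
\[
\lambda_iD_{e_i}\frac{\Theta\psi}{x_i}\le\psi\Big[N_m\rho^m-\frac{\vartheta\Theta}{4\alpha}\Big].
\]
Combine this with \eqref{e:prod} and the inequalities
\[
(N_m-3\rho)\rho^m\le N_m'-2\rho^{m+1},\qquad N_*(\alpha+\vartheta)\rho L\le\rho^2+N_*^2L^2(\alpha+\vartheta).
\]
The square bracket in \eqref{e:up} is then at most
\[
\psi\Big[-\rho^{m+1}+N_m'-\delta L+N_*^2L^2\alpha+\vartheta\Big(N_*^2L^2-\frac L{4\alpha}\Big)\Big].
\]
Fix $m$ large, then $L=(N_m'+1)/\delta$, and then $\alpha$ so small that this is at most $-\psi\rho^{m+1}$. For large $N_1$ the right side of \eqref{e:up} is nonnegative. Lemma \ref{l:mp}(b) gives $z^+=0$, which is the upper bound in \eqref{e:est}.

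\emph{Step 4: the lower bound on $p_i$.} Take $\xi=-e_i$, $\bar z=N_1\rho^mx_i/M$ and $z=D_{-e_i}u-\bar z$. Suppose $z(x)>0$. Then $p_i(x^{-e_i})<0$, so $D_{-e_i}H\le0$. Moreover
\[
D_{-e_i}H^*\le MD_{-e_i}z^++MD_{-e_i}\bar z\le MD_{-e_i}z^+-\tfrac12N_1\rho^mx_i .
\]
By \eqref{e:prod} with $\alpha=1$ and $L=0$, we have $\G'\bar z\le N_m\bar z$. Thus \eqref{e:bar} gives
\[
(\G'+MD_{-e_i}-\delta)z^+\ge N_1\rho^mx_i\big(\tfrac12-N_m/M\big)-Px_i\ge0
\]
if $m$ and $N_1$ are large and $M\ge M_0:=1+4N_m$. Hence $z\le0$, and $p_i\ge-P/M$. Together with Step 3 this shows $\lambda_i|p_i|\le P$.

\emph{Step 5: $\lambda_i^2|Dp_i|^2$ is tame.} With $\xi=e_i$ and $\tilde c=c$, \eqref{e:diff} becomes
\[
(\G-\delta)(x_ip_i)\le Px_i+c_i\frac{e^h-1}hp_i(x^{e_i}).
\]
On the other hand,
\begin{align*}
\G(x_ip_i)=x_i\G p_i&+c_i\frac{e^h-1}hp_i(x^{e_i})+\eta_ix_i\frac{e^{-h}-1}hp_i(x^{-e_i})\\
&+x_i\sum_\zeta\Big(\frac{a_\zeta}h+b_\zeta\Big)\frac{e^{h\zeta_i}-1}h(p_i+hD_\zeta p_i).
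\end{align*}
The seeding terms cancel exactly. The harvesting term is nonnegative, since $\eta_i>0$ implies $p_i(x^{-e_i})<0$. The last term has modulus at most $Px_i(|p_i|+|Dp_i|)$, because $a_\zeta=a_{-\zeta}$. Therefore $\G p_i\le P(1+|p_i|+|Dp_i|)$, and Lemma \ref{l:tame}(b) applies to $\lambda_ip_i$.

\emph{Step 6: second differences.} For $\tilde c=c$ and any $\xi\in\Xi$, the right side of \eqref{e:diff} is now known to be at most $P$. By Lemma \ref{l:tame}(b), $|DD_\xi u|^2$ is tame. Add \eqref{e:diff} for $\xi$ and $-\xi$, divide by $h$, and write each value at $x^{\pm\xi}$ as $z(x^{\pm\xi})=z(x)+hD_{\pm\xi}z(x)$. With $c=c(x)$ held fixed, we get
\begin{align*}
(\G-\delta)\Delta_\xi u\le{}&-\Delta_\xi r^c-\sum_\zeta\Big[\Delta_\xi b_\zeta\,D_\zeta u+\sum_\pm D_{\pm\xi}b_\zeta\,D_\zeta D_{\pm\xi}u\Big]\\
&+\sum_ic_i\Big[\frac{2\cosh(h\xi_i)-2}{h^2}\,p_i+\sum_\pm\frac{e^{\pm h\xi_i}-1}hD_{\pm\xi}p_i\Big].
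\end{align*}
The right side is at most $P(1+\sum_\pm|DD_{\pm\xi}u|+\sum_i\lambda_i|Dp_i|)$, which is tame. Lemma \ref{l:tame}(a) gives $\Delta_\xi u\ge-P$. By \eqref{e:pen} and Step 1, $\sum_\xi a_\xi\Delta_\xi u\le P$. Hence $|\Delta_\xi u|\le P$ for all $\xi\in\Xi$, which settles the case $i=j$. For $i\ne j$, the function $z=D_{e_i}D_{e_j}u$ satisfies
\begin{align*}
z(x)+z(x^{-e_i-e_j})&=(\Delta_{e_i+e_j}-\Delta_{e_i}-\Delta_{e_j})u(x),\\
z(x)-z(x^{-e_i})&=\Delta_{e_i}u(x^{e_j})-\Delta_{e_i}u(x).
\end{align*}
The second identity also holds with $i$ and $j$ exchanged. So both the sum and the difference of $z(x)$ and $z(x^{-e_i-e_j})$ are bounded by $P$, and $|z|\le P$.
\end{proof}

By \eqref{e:est} there is a Lyapunov function $\Psi$ such that $u^h_M+\Psi/M$ is nondecreasing in every coordinate. It is then a supersolution of \eqref{e:pen} for every effort bound. By comparison, $u_M^h\le u^h_{M'}\le u^h_M+P/M$ for $M'\ge M\ge M_0$. Consequently $u^h=\lim_{M\to\infty}u^h_M$ exists, satisfies \eqref{e:est} with $p_i\ge0$, and
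\begin{equation}\label{e:uh}
0\le u^h-u^h_M\le P/M,\qquad(\G^{c,0}-\delta)u^h+r^c\le0\quad\text{for all }c\in[0,\lambda].
\end{equation}

\section{Convergence}

\subsection{Comparison of two meshes}

We regard functions on $S$ also as functions of $y=\log x$. Let $\mathsf B$ be the threefold convolution of $1_{[-1/2,1/2]}$. For $z:S_h\to\R$ put
\[
\bar z(y)=\sum_{j\in\Z^d}z(e^{hj})\prod_i\mathsf B(y_i/h-j_i).
\]
This quadratic spline is $C^{1,1}_{\rm loc}$, and $z\mapsto\bar z$ commutes with each $D_\xi$. The values of $\bar z$, $\partial_i\bar z$ and $\partial_i\partial_j\bar z$ at $y$ are convex combinations of values of $z$, $D_{e_i}z$ and $D_{e_i}D_{e_j}z$, respectively, at lattice points within $O(h)$ of $y$.

\begin{prop}\label{p:cauchy}
For all small $h,k>0$ we have $|\bar u^h-\bar u^k|\le P\max(h,k)$ on $S$.
\end{prop}

\begin{proof}
Put $s=\max(h,k)$. We turn $u^h$ into an approximate supersolution for the mesh $k$.

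\emph{Step 1: mollification.} By \eqref{e:est}, $|\partial\bar u^h|+|\partial^2\bar u^h|\le P$, $\partial_i\bar u^h\ge0$ and $\lambda_i\partial_i\bar u^h\le Px_i$. Average \eqref{e:uh} with the spline weights. Moving the coefficients $b_\xi$, $r^c$ and $1/x_i$ from the lattice points to $y$ costs at most $Ph$; for $1/x_i$ this uses $\lambda_i|p_i|\le P$. Hence
\begin{equation}\label{e:spl}
(\G^{c,0}-\delta)\bar u^h+r^c\le Ph\quad\text{on }S .
\end{equation}
Let $W(y)=\E\,\bar u^h(y+\sqrt s\,\mathcal Z)$, where $\mathcal Z$ is a standard Gaussian vector. Gaussian averages of $P$ are again bounded by $P$. Thus $W$ is nondecreasing and $|W-\bar u^h|\le Ps$. Placing extra derivatives on the Gaussian density gives
\begin{equation}\label{e:W}
|\partial W|+|\partial^2W|+s|\partial^4W|\le P,\qquad
\lambda_i\big(\partial_iW+\sqrt s\,|\partial_i^2W|+s|\partial_i^3W|\big)\le Px_i .
\end{equation}

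Take the Gaussian average of \eqref{e:spl}. The second order terms become $\frac12\sum a_\xi\Delta_\xi W$, which is $\frac12\tr(A\partial^2W)+O(Ph^2/s)$. Next, $b_\xi$ has two derivatives bounded by $P$, and $D_\xi\bar u^h$ has one. So the average of $b_\xi D_\xi\bar u^h$ is $b_\xi D_\xi W+O(Ps)$, and these terms add up to $\tilde\beta\cdot\partial W+O(Ps)$. The average of $r^c$ is $r^c+O(Ps)$. Completing the square in the Gaussian density shows that the average of $c_ie^{-y_i}D_{e_i}\bar u^h$ equals
\[
\frac{c_i}{x_i}e^{s/2}D_{e_i}W(y-se_i)=\frac{c_i}{x_i}\Big(\partial_iW-\big(s-\tfrac h2\big)\partial_i^2W\Big)+O(Ps),
\]
where we used Taylor's formula and \eqref{e:W}. Altogether, for all $c\in[0,\lambda]$,
\begin{equation}\label{e:Win}
\frac12\tr(A\partial^2W)+\tilde\beta\cdot\partial W+\sum_i\frac{c_i}{x_i}\Big(\partial_iW-\big(s-\tfrac h2\big)\partial_i^2W\Big)-\delta W+r^c\le Ps .
\end{equation}
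Our bounds do not make the term $sc_ix_i^{-1}\partial_i^2W$ of order $s$ near $x_i=0$. We shall absorb it in the covariance matrix.

\emph{Step 2: displacement.} Let $R=2+6\|A^{-1}\|$. For $x\in S$ and $\omega\in[-1,1]^d$ put
\[
\hat x_i=x_i+s\lambda_i(R+\omega_i).
\]
By \eqref{e:W} we can fix $P_0=N\rho^m$ such that the derivative of $W(\hat x)$ in each $\omega_i$ has modulus at most $sP_0(x)$. Define
\[
\Phi(x,\omega)=W(\hat x)+sP_0(x)|\omega|^2,\qquad\phi(x)=\min_{\omega\in[-1,1]^d}\Phi(x,\omega).
\]
Then $\phi$ is nondecreasing and $W\le\phi\le W+Ps$. Every minimizer satisfies $|\omega_i|\le1/2$. From now on all differences and generators refer to the mesh $k$. We claim that
\begin{equation}\label{e:phi}
(\G^{c,0}-\delta)\phi+r^c\le Ps\quad\text{for all }c\in[0,\lambda].
\end{equation}

Fix $x$, $c$ and a minimizer $\omega$. Put $\hat y=\log\hat x$ and $\tau_i=x_i/\hat x_i\in(0,1]$. All derivatives of $W$ below are taken at $\hat y$. Since $\phi(x^\xi)\le\Phi(x^\xi,\tilde\omega)$ for every $\tilde\omega\in[-1,1]^d$, we may bound each term of $\G^{c,0}\phi(x)$ with its own choice of $\tilde\omega$.

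For the drift and seeding terms take $\tilde\omega=\omega$. The penalty $sP_0|\omega|^2$ contributes at most $Ps$, because $|D_{\pm e_i}P_0|\le Px_i$. The jump $\pm e_i$ changes $\hat y_i$ by
\[
\log\big(1+\tau_i(e^{\pm k}-1)\big)=\pm k\tau_i(1+O(k)).
\]
By \eqref{e:W}, $(1-\tau_i)\partial_iW\le Ps$. Taylor's formula and \eqref{e:W} therefore give
\begin{equation}\label{e:first}
\sum_\xi b_\xi D_\xi\phi(x)\le\tilde\beta(\hat x)\cdot\partial W+Ps,\qquad
\frac{c_i}{x_i}D_{e_i}\phi(x)\le\frac{c_i}{\hat x_i}\Big(\partial_iW+\frac{k\tau_i}2\partial_i^2W\Big)+Ps .
\end{equation}

For the second order terms put $\theta_i=(2s-h+k\tau_i)c_i/\hat x_i$ and $\Gamma=\diag(\theta)$. Then $0\le\theta_i\le3s\lambda_i/\hat x_i\le3/(R-1)$, so $\|\Gamma A^{-1}\|\le1/2$. Define $T=(I-\Gamma A^{-1})^{1/2}$ by the binomial series. Each matrix $(\Gamma A^{-1})^jA$ is symmetric, so $AT'=TA$ and
\[
TAT'=T^2A=A-\Gamma .
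\]
Moreover, $T-I$ is $\Gamma$ times a bounded matrix. Thus, for $\xi\in\Xi$,
\begin{equation}\label{e:row}
\hat x_i\,|(T\xi)_i-\xi_i|+|\hat x_i-x_i|\le Ns\lambda_i .
\end{equation}
For $|t|\le k$ let $\omega_i(t)=\omega_i$ if $\lambda_i=0$, and otherwise
\[
\omega_i(t)=\omega_i+\frac{\hat x_i(e^{t(T\xi)_i}-1)-x_i(e^{t\xi_i}-1)}{s\lambda_i}.
\]
In both cases $x_ie^{t\xi_i}+s\lambda_i(R+\omega_i(t))=\hat x_ie^{t(T\xi)_i}$. By \eqref{e:row}, the first two derivatives of $\omega(t)$ are bounded by a constant. Hence $\omega(\pm k)\in[-1,1]^d$ for small $k$, and the second derivative of $t\mapsto P_0(xe^{t\xi})|\omega(t)|^2$ is bounded by $P$. Choosing $\tilde\omega=\omega(\pm k)$ at $x^{\pm\xi}$, we find
\[
\Delta_\xi\phi(x)\le\frac{W(\hat y+kT\xi)-2W(\hat y)+W(\hat y-kT\xi)}{k^2}+Ps\le(T\xi)'\,\partial^2W\,(T\xi)+Ps .
\]
Summing over $\xi$ gives
\[
\frac12\sum_\xi a_\xi\Delta_\xi\phi(x)\le\frac12\tr(A\partial^2W)-\frac12\sum_i\theta_i\partial_i^2W+Ps .
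\]
Add \eqref{e:first}, and use $\phi(x)\ge W(\hat x)$ and $r^c(x)\le r^c(\hat x)+Ps$. By the choice of $\theta$, the result is the left side of \eqref{e:Win} at $\hat x$, plus $Ps$. This proves \eqref{e:phi}.

\emph{Step 3: comparison.} Since $\phi$ is nondecreasing, \eqref{e:phi} shows that $\phi+s\Psi$ is a supersolution of \eqref{e:pen} on $S_k$, for a suitable Lyapunov function $\Psi$ and every $M$. Hence $u^k\le\phi+s\Psi\le\bar u^h+Ps$ on $S_k$. By the gradient bounds, $\bar u^k\le\bar u^h+Ps$ on $S$. We used only $h,k\le s$, so $h$ and $k$ can be exchanged.
\end{proof}

\subsection{Identification of the limit}\label{s:id}

By Proposition \ref{p:cauchy}, $u=\lim_{h\to0}\bar u^h$ exists, and
\begin{equation}\label{e:rate}
|u^h-u|\le Ph\quad\text{on }S_h .
\end{equation}
Fix $M\ge M_0$. By \eqref{e:est}, a subsequence of $\bar u^h_M$ converges in $C^1_{\rm loc}(S)$ to a function $u_M$. By \eqref{e:est} and \eqref{e:uh},
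\begin{equation}\label{e:uM}
\begin{gathered}
0\le u-u_M\le P/M,\qquad|u_M|+|\partial u_M|+|\partial^2u_M|\le P,\\
-P/M\le(u_M)_{x_i}\le P(x_i+\lambda_i)^{\alpha-1}.
\end{gathered}
\end{equation}
The function $u$ obeys the same derivative bounds, with $u_{x_i}\ge0$. Since $x_i^{\alpha-1}$ is integrable at $0$, both functions extend continuously to $\Sb$.

The first differences of $u_M^h$ are within $Ph$ of the corresponding derivatives of $\bar u^h_M$. So we can apply the spline to \eqref{e:pen} and pass to the limit in the sense of distributions:
\begin{equation}\label{e:pde}
(\LL-\delta)u_M+r^0+\sum_i\Big[\lambda_i\big((u_M)_{x_i}-\kappa_i\big)^++M(\partial_iu_M)^-\Big]=0 .
\end{equation}
In the variable $y$ this says that $\tr(A\partial^2u_M)$ is locally Lipschitz. By Schauder theory $u_M\in C^2(S)$.

We need two facts about \eqref{e:X}. First, $\rho$ is increasing, so \eqref{e:lyap}, It\^o's formula and localization give, for every admissible strategy,
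\begin{equation}\label{e:mom}
\E_x\rho^m(X(t))\le\rho^m(x)+N_mt .
\end{equation}
Consequently the stochastic integrals below are martingales, and the terminal terms vanish as the horizon tends to infinity. In particular, It\^o's formula for $e^{-\delta t}f\cdot X(t)$ yields \eqref{e:J}.

Second, all Borel functions $c:S\to[0,\lambda]$ and $\eta:S\to[0,M]^d$ define an admissible strategy $C=c(X)$, $dY_i=\eta_i(X)X_i\,dt$ from any $x\in S$. Indeed, an equation with constant invertible diffusion matrix and bounded Borel drift has a unique strong solution \cite{V81}. The drift of $\log X$ is locally bounded, so there is a solution up to the exit time from $S$. That time is infinite, because the function $\ell+M\Psi$ from the proof of Lemma \ref{l:mp} has compact sublevel sets in $S$ and becomes a supermartingale after discounting.

\begin{proof}[Proof of Theorem \ref{t:reg}]
We first show that $V=f\cdot x+u$ on $\Sb$.

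\emph{Upper bound.} For a suitable Lyapunov function, $z=u_M+\Psi/M\in C^2(S)$ is nondecreasing and satisfies
\[
(\LL+c\cdot\nabla-\delta)z+r^c\le0\quad\text{for all }c\in[0,\lambda],\qquad|z_{x_i}|\le Px_i^{\alpha-1}.
\]
Take $x\in\Sb$ and an admissible strategy. Let $\mathcal E_i(t)=\exp((\sigma w(t))_i-A_{ii}t/2)$ and $\tilde X=X+\tau\mathcal E$ with $\tau\in(0,1)$. This process stays in $S$, and
\[
d\tilde X_i=[X_i\beta_i(X)+C_i]dt+\tilde X_i(\sigma\,dw)_i-dY_i .
\]
Write $X_i\beta_i(X)-\tilde X_i\beta_i(\tilde X)=\tilde X_i(\beta_i(X)-\beta_i(\tilde X))-\tau\mathcal E_i\beta_i(X)$, and use $\tau\mathcal E\le\tilde X$. This gives
\[
\sum_i\big|X_i\beta_i(X)-\tilde X_i\beta_i(\tilde X)\big|\,|z_{x_i}(\tilde X)|+|r^C(X)-r^C(\tilde X)|\le P(\tilde X)\sum_i(\tau\mathcal E_i)^\alpha .
\]
Harvesting can only decrease $z(\tilde X)$. So for fixed $t_1$, It\^o's formula yields
\[
\E_x\int_0^{t_1}e^{-\delta t}r^C(X)\,dt+e^{-\delta t_1}\E_xz(\tilde X(t_1))\le z(\tilde X(0-))+O(\tau^\alpha).
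\]
Let $\tau\to0$, then $t_1\to\infty$, then $M\to\infty$. By \eqref{e:J}, $V\le f\cdot x+u$.

\emph{Lower bound.} For $x\in S$ use the feedback $c_i=\lambda_i1_{\{(u_M)_{x_i}>\kappa_i\}}$, $\eta_i=M1_{\{\partial_iu_M<0\}}$. By It\^o's formula and \eqref{e:pde}, its performance is $f\cdot x+u_M(x)$.

For $x\in\Sb\setminus S$ let $\mathcal I=\{i:x_i=\lambda_i=0\}$. Let $F$ be the face on which exactly the coordinates in $\mathcal I$ vanish. By \eqref{e:uM}, the translates $u_M(y-j\sum_{i\in\mathcal I}e_i)$ converge in $C^1_{\rm loc}$, as $j\to\infty$, to the restriction of $u_M$ to $F$. The species in $\mathcal I$ have no seeding term. Hence this restriction solves \eqref{e:pde} for the community of the remaining species; if none remain, this says $u_M(0)=0$. As before, a feedback attains $f\cdot x+u_M$ on $F$. Starting from $x$, seed at rate $\lambda$ without harvesting during $[0,t]$. Then $X(t)\in F$, and we switch to that feedback. As $t\to0$ the performance tends to $f\cdot x+u_M(x)$.

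Letting $M\to\infty$ gives $V\ge f\cdot x+u$ on $\Sb$. Thus $V=f\cdot x+u$, and the regularity assertions follow from \eqref{e:uM}.

\emph{The HJB equation.} By \eqref{e:uM}, $u_M\to u$ in $C^1_{\rm loc}(S)$ and weakly-$*$ in $W^{2,\infty}_{\rm loc}(S)$. The penalty $M\sum_i(\partial_iu_M)^-$ in \eqref{e:pde} is nonnegative. For large $M$ it vanishes on any given compact subset of the open set $\{\min_iu_{x_i}>0\}$. Since $(\LL-\delta)(f\cdot x)=r^0$, the first entry of \eqref{e:hjb} is nonpositive on $S$ and zero on that open set. This holds almost everywhere, and also in the viscosity sense by stability under locally uniform limits. The second entry is nonpositive, and it is zero off that set.
\end{proof}

\subsection{The finite chain}

\begin{proof}[Proof of Theorem \ref{t:main}]
A jump from $G_h$ that leaves $[\e,U]^d$ has rate at most $N\rho h^{-2}$, since a seeding jump can leave only when $x_i=U$. By \eqref{e:est}, projecting a coordinate up to $\e$ changes $u^h_M$ by at most $Ph\e^\alpha\le Ph^3$. Projecting one down to $U$ changes it by at most $Ph$. The latter happens only where $1\le Nh\rho$, so this change is also at most $Ph^3$. Therefore
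\begin{equation}\label{e:tr}
|(\G_\Pi^c-\G^{c,0})u_M^h|\le Ph\quad\text{on }G_h,
\end{equation}
and the same holds for $u^h$. Projection increases $\rho^m$ by at most $N_m\rho^{m-1}h\e$. So \eqref{e:lyap} holds for $\G_\Pi^c$ as well, and we can choose a Lyapunov function $\Psi$ for $\G^c_\Pi$ that absorbs the errors below.

Let $x$ maximize $z=v^h-u^h-h\Psi$ over $G_h$. Since $u^h+h\Psi$ is strictly increasing, $v^h(x^{-e_i})<v^h(x)$ whenever $x_i>\e$. Thus the first entry of \eqref{e:dp} vanishes at $x$ for some $c$. By \eqref{e:uh} and \eqref{e:tr}, $(\G_\Pi^c-\delta)z(x)\ge0$. Hence $z(x)\le0$.

Now let $x$ maximize $z=u^h_M-v^h-h\Psi$. If $x_i>\e$, then $D_{-e_i}u^h_M\le D_{-e_i}(v^h+h\Psi)\le0$ at $x$. If $x_i=\e$, then $M(D_{-e_i}u^h_M)^+\le P\e$ by \eqref{e:est}. So \eqref{e:pen} and \eqref{e:tr} give $(\G_\Pi^c-\delta)u^h_M+r^c\ge-Ph$ at $x$ for some $c$. By \eqref{e:dp}, $(\G_\Pi^c-\delta)z(x)\ge0$, and again $z(x)\le0$.

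Let $M\to\infty$ and use \eqref{e:rate}. We obtain $|V^h-V|=|v^h-u|\le Ph$ on $G_h$.

It remains to check that $|V([x])-V(x)|\le Ph$ on $\Sb$. Rounding changes each $\log x_i$ by at most $h$, and $|\partial V|\le P$. Raising a coordinate to $\e$ changes $V$ by at most $P\e^\alpha$. Finally, if some $x_i>U$, then $1\le Nh\rho(x)$ and the bound follows from $|V|\le P$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
Here $u(0)=V(0)=0$. If $u$ were constant, \eqref{e:hjb} would give $r^0\le0$, contradicting $\beta(0)>\delta$. So $\partial u>0$ somewhere, while $\partial u\to0$ as $x\to0$. On $\{\partial u>0\}$ we have $(\LL-\delta)u+r^0=0$, so $u$ is $C^4$ there. It follows that on some nondegenerate compact interval $I$ both $\partial u$ and $\partial^2u$ are positive. By \eqref{e:dp} and Taylor's formula, on $I\cap G_h$,
\[
(\G^{0,0}-\delta)(v^h-u)\le-(\G^{0,0}-\LL)u=-\frac h2\sqrt{1+\tilde\beta^2}\;\partial^2u+O(h^2).
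\]
Multiply by $h\chi$, where $\chi\ge0$ is smooth, nonzero and supported in the interior of $I$, and sum over the grid. The right side is at most $-\mu'h$ for some $\mu'>0$. After summation by parts, the left side is at least $-N\max_{I\cap G_h}|v^h-u|$.
\end{proof}

\subsection{The feedback strategy}

\begin{proof}[Proof of Theorem \ref{t:pol}]
Admissibility was shown in Appendix \ref{s:id}. Take $M=1/h$, and now write $p=\nabla u_M$. By Theorem \ref{t:main} and \eqref{e:uM}, $|v^h-u_M|\le Ph$ on $G_h$. As in the last paragraph of the proof of Theorem \ref{t:main}, the numerator of $\hat p_i$ is within $Ph$ of $u_M(x)-u_M(x^{-ne_i})$. Since $|\partial^2u_M|\le P$ and $nh$ is of order $\sqrt h$,
\begin{equation}\label{e:grad}
|\hat p_i-p_i|\le P\sqrt h/x_i\le P\nu h^{1/2-2\gamma}\quad\text{for }x_i>\nu .
\end{equation}
By It\^o's formula, \eqref{e:J} and \eqref{e:pde},
\[
f\cdot x+u_M(x)-J(x,Y^h,C^h)=\E_x\int_0^\infty e^{-\delta t}\sum_i(E_i+E_i^*)(X(t))\,dt,
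\]
where $E_i=\lambda_i(p_i-\kappa_i)^+-c_i(p_i-\kappa_i)$ and $E_i^*=Mx_ip_i^-+\eta_ix_ip_i$.

If $x_i>\nu$, then $E_i\le\lambda_i|\hat p_i-p_i|\le P\nu$. If $x_i\le\nu$, then $E_i=\lambda_i(\kappa_i-p_i)^+\le P\lambda_i$.

If $\eta_i=M$, then $E_i^*=\eta_ix_ip_i^+\le P\nu\,\eta_ix_i$ by \eqref{e:grad}. If $\eta_i=0$, then $E_i^*\le Px_i1_{\{p_i<0\}}$ by \eqref{e:uM}. This is at most $P\nu$ when $x_i\le2\nu$. When $x_i>2\nu$ we have $\hat p_i\ge\nu$, so $p_i<0$ forces $1\le Ph^{1/2-2\gamma}$ by \eqref{e:grad}. A large power of this inequality gives $1\le P\nu$, and again $E_i^*\le P\nu$. In all cases,
\[
E_i+E_i^*\le P\nu+P\nu\,\eta_ix_i+P\lambda_i1_{\{x_i\le\nu\}} .
\]

It\^o's formula for a Lyapunov function $\Psi$ for $P$ gives
\[
\E_x\int_0^\infty e^{-\delta t}P(X)\big(1+\eta_i(X)X_i\big)dt\le\Psi(x).
\]
So the first two terms contribute at most $P\nu$. For the third, let $\chi(x)=\nu((2-x_i/\nu)^+)^3$. The functions $\chi$, $\partial\chi$ and $\partial^2\chi$ are $O(\nu)$. Species $i$ is not harvested where $x_i\le2\nu$, and harvesting other species decreases $\rho^m\chi$. Thus the generator of the controlled process, applied to $\rho^m\chi$, is at most $P\nu-3\lambda_i\rho^m1_{\{x_i\le\nu\}}$. By It\^o's formula and \eqref{e:mom},
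\[
\lambda_i\,\E_x\int_0^\infty e^{-\delta t}\rho^m(X)1_{\{X_i\le\nu\}}\,dt\le P\nu .
\]
We conclude that $J(x,Y^h,C^h)\ge f\cdot x+u_M(x)-P\nu\ge V(x)-Ph^\gamma$.
\end{proof}

\end{document}
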